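# A Short Proof for Differentially Private Hierarchical Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biswas, Cormode, Kanza, Srivastava and Zhou [2] showed that hierarchical heavy hitters can be released under differential privacy with noise whose scale depends on neither the height of the hierarchy nor the number of heavy hitters. We give a short, self-contained proof of this theorem, for the same algorithm and with better privacy parameters. One induction shows that if an event has probability $P$ on some dataset, then it has probability at least $(1-\delta)P^{1+\eta}$ after a record is added, where $\eta=\varepsilon/\ln(1/\delta)$. Both directions of differential privacy follow from this inequality. The tools are convexity and Bernoulli's inequality.

## 1 Introduction

A *heavy hitter* is an item that occurs often in a dataset. When the items are the leaves of a tree, the *hierarchical heavy hitters* (HHH) of Cormode, Korn, Muthukrishnan and Srivastava [4] are found by moving up the tree. A node is reported when at least $\tau$ remaining records lie under it, and those records are then set aside. For hospital admissions coded by diagnosis, this reports each common disease by name, and reports a family of diseases only when its rarer members are common in aggregate.

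Making this procedure differentially private (DP) is delicate, because one record can take part in a threshold test at each of the $h$ levels. The main result of Biswas et al. [2, Theorems 3.6.1 and 3.6.2] is that the noise in these tests need not grow with $h$. This paper reproves that result. The streaming algorithm of [2] is a separate construction, which we do not treat.

### 1.1 Related work

#### *1.1.1 Private Counting On Trees*

Ghazi, Kamath, Kumar, Manurangsi and Wu [7] study the private release of all counts in a tree. Recent papers identify the nodes of large total count under approximate DP [1, 10] and pure DP [11]. These problems involve no residual counts, so they differ from HHH.

#### *1.1.2 Tests That Delete Their Records*

The algorithm of [2] adapts the Threshold Monitor of Kaplan, Mansour and Stemmer [9]. We know of four earlier ways to analyse algorithms of this kind.

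1. **Splitting the noise** [2, 9]. Each test uses two noise samples. The first sorts the tests into classes by distance from the threshold, and the second hides the extra record. A coin-flipping game bounds the number of costly tests, and the two directions of DP are proved separately.

2. **Bounding the accumulated risk** (Gupta, Ligett, McSherry, Roth and Talwar [8], for set cover). The likelihood ratio of an output is expanded up to the step that deletes the extra record. One direction is immediate. The other divides the outputs into good and bad, and needs a tail bound for adaptively chosen coins [8, Lemma B.1].

3. **Target charging** (Cohen and Lyu [3]; see also [13] and the one-hit version in [1, Lemma 4.1]). This is the simplest earlier analysis of noisy threshold tests with deletion that we know, and it takes a few lines once the general theorem is granted. The proof of that theorem splits each test into a mixture of a common part and a private part, and builds a simulator. It then bounds the number of private draws, applies composition to those draws, and pays for the event that the bound is exceeded.

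4. **One-sided privacy** (Ghazi, Kamath, Kumar, Manurangsi and Sealfon [6]). The easy direction is proved directly, and the other is obtained by subsampling the data. This changes the algorithm and adds a sampling error that grows with the counts, so it does not give the theorem of [2].

### 1.2 Our results

Let $\mathcal S(X)$ be the set of nodes that the algorithm of [2] selects on input $X$. We prove that for every record $x$ and every event $\mathcal E$,

$$\Pr[\mathcal S(X\cup\{x\})\in\mathcal E]\;\ge\;(1-\delta)\,\Pr[\mathcal S(X)\in\mathcal E]^{1+\eta}. \tag{1}$$

The first three analyses above let privacy loss accumulate, and then show that the total is rarely large. In (1) the exponent does not accumulate: it is the same for the whole run as for one test. We can therefore prove (1) by a direct induction over the steps of the algorithm, with no good event, tail bound on the number of tests, simulator, or composition over tests. To summarize:

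1. The selected set is $(\varepsilon,\delta)$-DP. With the counts included, the algorithm is $(\varepsilon+\xi,\delta)$-DP, where $\xi\approx 8.96\,\varepsilon$ (**Theorem 3.4.1**). This implies the $(2\xi,2\delta)$ guarantee of [2].
2. The coverage and relative error guarantees of [2] hold as stated (**Theorem 3.4.2**). This part was already short, and we follow their argument.

Two of our ingredients are common in earlier work [2, 6, 8, 9]: an extra record can only raise a count, and the two runs coincide once that record is deleted. Power relations between probabilities appear in Lehmann's alternatives [12] and in the probability preservation property of Rényi DP [14]. What is new, to our knowledge, is the use of (1) as an induction hypothesis, together with the convexity step that maintains it.

**Section 2** fixes notation and **Section 3** contains the proofs. **Appendix A** notes that the same proofs allow less noise.

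## 2 Prelims and Problem Statement

### 2.1 General Notation

The distribution $\mathsf{Lap}(\sigma)$ has density $e^{-|t|/\sigma}/(2\sigma)$. A unit shift changes this density by a factor of at most $e^{1/\sigma}$, and a sample exceeds $t\ge0$ in absolute value with probability $e^{-t/\sigma}$.

For $r\ge1$, the function $t\mapsto t^r$ is convex on $[0,\infty)$. In particular it satisfies *Bernoulli's inequality* $t^r\ge 1+r(t-1)$.

### 2.2 Differential Privacy Definitions

Two multisets are *neighbours* if one is the other with a single record added.

**Definition 2.2.1 (Differential Privacy)** An algorithm $M$ is $(\varepsilon,\delta)$-DP if, for all neighbours $X,X'$ in either order and all events $\mathcal O$,
$$\Pr[M(X)\in\mathcal O]\le e^{\varepsilon}\Pr[M(X')\in\mathcal O]+\delta .$$

### 2.3 Hierarchies

A hierarchy $\mathcal H$ is a public finite rooted tree or forest with at most $h$ nodes on each leaf-to-root path. We write $q\succeq p$, and say that $q$ *lies under* $p$, if $p$ is $q$ or an ancestor of $q$. We write $q\succ p$ if also $q\ne p$. A dataset $X$ is a multiset of leaves, called records.

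**Definition 2.3.1 (Unconditional And Residual Counts)** The unconditional count $f_X(p)$ is the number of records under $p$. For $\mathcal S\subseteq\mathcal H$, the residual count $F_{X,\mathcal S}(p)$ is the number of records that lie under $p$ but under no $q\in\mathcal S$ with $q\succ p$.

The task is to release privately a set $\mathcal S$ whose members have residual count at least $\tau-\alpha$ and whose non-members have residual count at most $\tau+\alpha$, together with estimates of the counts.

## 3 Offline Private Hierarchical Heavy Hitters

### 3.1 Ratios And Powers

We first explain the form of (1). Consider the event that a sequence of tests all decline to select their nodes. Suppose they decline with probabilities $s_1,\dots,s_h$, and with probabilities $s_1',\dots,s_h'$ after a record is added.

The usual bound $s_i'\ge e^{-\lambda}s_i$ loses a factor of $e^{-\lambda h}$ in the product. A bound $s_i'\ge s_i^r$ instead gives $\prod_i s_i'\ge(\prod_i s_i)^r$, for any $h$. We will show that Laplace noise provides such a bound, and that the conclusion extends to every event.

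### 3.2 The Algorithm

Fix public parameters $\varepsilon>0$, $\delta\in(0,1/e]$, $\beta\in(0,1)$ and $\tau>0$. Following [2], set
$$\eta:=\frac{\varepsilon}{\ln(1/\delta)},\qquad \Delta:=\frac1\eta\ln\frac1\eta,\qquad \xi:=2\eta\log_{5/4}\frac1\delta=\frac{2\varepsilon}{\ln(5/4)},$$
and require $\Delta\ge1$. This requirement says $\ln(1/\eta)\ge\eta$, so $\eta<1$. Adding the inequality $\ln(1/\eta)\ge1-\eta$ gives $\ln(1/\eta)\ge1/2$. Hence

$$\eta\le1,\qquad \eta\le\varepsilon\le\xi,\qquad \Delta\ge\frac1{2\eta}. \tag{2}$$

**Algorithm 1** (Biswas et al. [2])

1. If $\tau<24\Delta\ln\frac{2h}{\delta\beta}$, output $\emptyset$ and stop.
2. Set $\mathcal S:=\emptyset$ and $Y:=X$. Visit the nodes level by level from the bottom, in a fixed public order. At node $p$:
   - Let $k$ be the number of records of $Y$ under $p$. If $k=0$, go to the next node.
   - Draw $w_p\sim\mathsf{Lap}(6\Delta)$ and $v_p\sim\mathsf{Lap}(1/\eta)$, and put $\bar v_p:=\min\{v_p,\Delta\}$.
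   - If $k+w_p+\bar v_p\ge\tau$, add $p$ to $\mathcal S$ and delete from $Y$ all records under $p$.
3. Output $\mathcal S$ and, for each $p\in\mathcal S$, the value $\tilde F(p):=F_{X,\mathcal S}(p)+z_p$, where $z_p\sim\mathsf{Lap}(1/\xi)$.

All samples are independent. The count $k$ at node $p$ equals $F_{X,\mathcal S}(p)$ for the final set $\mathcal S$. If step 1 stops the algorithm, the output is constant and so is private. We assume from now on that it does not.

> **Remark:** We read two details of [2] in the way its theorems require.
>
> First, its line 18 prints the release noise as $\mathsf{Lap}(\xi)$. We take this to mean the Laplace mechanism with budget $\xi$, that is, scale $1/\xi$. With scale $\xi$, a very heavy leaf would have its count revealed almost exactly as $\varepsilon\to0$. For any scale $\sigma$, the proof below gives $(\varepsilon+1/\sigma,\delta)$-DP.
>
> Second, its loop omits level $0$, although coverage can hold only at visited nodes. Here $\mathcal H$ is the set of visited nodes, with or without the root.

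### 3.3 Adding One Record

Put $r:=1+\eta$ and $\gamma:=1-\delta/h$. Let $s_k$ be the probability that a node with count $k$ is *not* selected. Thus $s_0=1$, and $s_k=\Pr[k+w_p+\bar v_p<\tau]>0$ for $k\ge1$.

**Lemma 3.3.1 (One Test)** For every integer $k\ge0$, we have $\gamma s_k^{\,r}\le s_{k+1}\le s_k$.

*Proof.* The upper bound is clear. For $k=0$, we use $1+\bar v_p\le3\Delta\le\tau/2$ and step 1 to get
$$1-s_1\le\Pr[w_p\ge\tau/2]\le e^{-\tau/(12\Delta)}\le\delta/h .$$

For $k\ge1$, raising the count by one amounts to shifting $w_p$ by one. This changes the probability of each outcome by a factor of at most $e^{1/(6\Delta)}$. By (2), the odds of selection therefore grow by a factor of at most $e^{1/(3\Delta)}\le e^{2\eta/3}\le2^\eta\le r$. With Bernoulli's inequality,
$$\frac1{s_{k+1}}\le1+r\left(\frac1{s_k}-1\right)\le\frac1{s_k^{\,r}}. \qquad\square$$

For a list $L$ of distinct nodes, let $\mathcal S_L(Y)$ be the set selected when step 2 starts from the records $Y$ and visits just the nodes of $L$, in order.

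**Lemma 3.3.2 (Many Tests)** Suppose the record $x$ lies under exactly $j$ nodes of $L$. For every multiset $Y$ and every family $\mathcal E$ of subsets of $\mathcal H$,
$$\Pr[\mathcal S_L(Y\cup\{x\})\in\mathcal E]\;\ge\;\gamma^{\,j}\,\Pr[\mathcal S_L(Y)\in\mathcal E]^{\,r}.$$

*Proof.* Call the probability on the left $P'$ and the one on the right $P$. We use induction on the length of $L$, for all $Y$ and $\mathcal E$ at once. If $L$ is empty, then $P=P'\in\{0,1\}$.

Otherwise, let $p$ be the first node of $L$. In the run on $Y$, let $s$ be the probability that $p$ is not selected. Let $a$ be the probability of ending in $\mathcal E$ if the run continues with $p$ selected, and $b$ the same probability if it continues with $p$ not selected. Define $s',a',b'$ likewise for the run on $Y\cup\{x\}$. Then
$$P=(1-s)a+sb,\qquad P'=(1-s')a'+s'b'.$$

*Case 1: $x$ does not lie under $p$.* Here $s'=s$, and after either outcome the surviving records of the two runs still differ exactly by $x$. The induction hypothesis, applied to the families $\{T:T\cup\{p\}\in\mathcal E\}$ and $\mathcal E$, gives $a'\ge\gamma^ja^r$ and $b'\ge\gamma^jb^r$. By convexity,
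$$P'\ge\gamma^j\big((1-s)a^r+sb^r\big)\ge\gamma^jP^r .$$

*Case 2: $x$ lies under $p$.* Selecting $p$ deletes $x$, so $a'=a$. The induction hypothesis gives $b'\ge\gamma^{j-1}b^r$. Hence $P'\ge\gamma^{j-1}\big((1-s')a+s'b^r\big)$, and it suffices to prove

$$(1-s')a+s'b^r\;\ge\;\gamma\big((1-s)a+sb\big)^r. \tag{3}$$

As functions of $a\in[0,1]$, the left side is affine and the right side is convex. So it is enough to check the two endpoints, which correspond to the two halves of **Lemma 3.3.1**.

- At $a=0$, (3) follows from $s'\ge\gamma s^r$.
- At $a=1$, since $s'\le s$ and $b^r\le 1$, the left side is at least $(1-s)+sb^r$. By convexity, this is at least $\big((1-s)+sb\big)^r$. $\square$

### 3.4 The Full Proof Of Privacy

**Theorem 3.4.1 (Privacy)** The set $\mathcal S$ is $(\varepsilon,\delta)$-DP. **Algorithm 1** is $(\varepsilon+\xi,\delta)$-DP, and in particular $(2\xi,2\delta)$-DP.

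*Proof.* **The selected set.** Let $P=\Pr[\mathcal S(X)\in\mathcal E]$ and $P'=\Pr[\mathcal S(X\cup\{x\})\in\mathcal E]$. A record lies under at most $h$ nodes and $\gamma^h\ge1-\delta$, so **Lemma 3.3.2** gives (1).

If $P\ge\delta$, then $P^\eta\ge\delta^\eta=e^{-\varepsilon}$, and (1) gives $e^\varepsilon P'\ge(1-\delta)P\ge P-\delta$. Thus $P\le e^\varepsilon P'+\delta$, which also holds trivially when $P<\delta$.

For the other direction, apply (1) to the complement of $\mathcal E$ and use Bernoulli's inequality:
$$1-P'\ge(1-P)^r-\delta\ge1-rP-\delta .$$
Since $r\le1+\varepsilon\le e^\varepsilon$, we get $P'\le e^\varepsilon P+\delta$.

**The counts.** Step 3 is the Laplace mechanism [5]. Let $X,X'$ be neighbours in either order, and let $\mathcal O$ be an output event. Write $g_X(T)$ for the probability that step 3, run on $X$ with a fixed selected set $T$, lands in $\mathcal O$.

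A record contributes to at most one of the counts $(F_{X,T}(p))_{p\in T}$, namely that of the lowest node of $T$ it lies under. Hence $g_X(T)\le e^\xi g_{X'}(T)$. Applying the first part to the events $\{T:g_X(T)>t\}$ and integrating over $t\in[0,1]$ gives
$$\mathbb E\,g_X(\mathcal S(X))\le e^\varepsilon\,\mathbb E\,g_X(\mathcal S(X'))+\delta\le e^{\varepsilon+\xi}\,\mathbb E\,g_{X'}(\mathcal S(X'))+\delta .$$
The first and last expectations are the probabilities of $\mathcal O$ on inputs $X$ and $X'$. $\square$

The accuracy argument is that of [2], with the release noise included in the union bound.

**Theorem 3.4.2 (Coverage And Error)** Let $X$ have $n$ records, where $1\le n\le1/\delta$, and let $\tau$ pass step 1. Set
$$\alpha:=12\Delta\ln\frac{2nh}\beta=O\!\left(\frac{\ln(1/\delta)}\varepsilon\cdot\ln\frac{\ln(1/\delta)}\varepsilon\cdot\Big(\ln\frac1\delta+\ln\frac h\beta\Big)\right).$$
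For $p\in\mathcal H$, let $\tilde f(p):=\sum_{q\in\mathcal S,\,q\succeq p}\tilde F(q)$, and let $c_p$ be the number of terms in this sum. With probability at least $1-\beta$, the following hold for all $p\in\mathcal H$.

1. **(Coverage)** If $p\in\mathcal S$, then $F_{X,\mathcal S}(p)\ge\tau-\alpha$. If $p\notin\mathcal S$, then $F_{X,\mathcal S}(p)\le\tau+\alpha$.
2. **(Relative error)** If $f_X(p)=0$, then $\tilde f(p)=0$. Otherwise,
$$\frac{|f_X(p)-\tilde f(p)|}{f_X(p)}\le\begin{cases}\dfrac{2\alpha}\tau&\text{if }p\in\mathcal S,\\[2ex]\dfrac1{c_p+1}+\dfrac{2\alpha}\tau&\text{if }p\notin\mathcal S.\end{cases}$$

*Proof.* If $f_X(p)=0$, no node under $p$ is selected, so all the claims hold at $p$. At most $nh$ nodes have $f_X(p)>0$. Draw $w_p,v_p,z_p$ for each of them in advance, and put $u:=\beta/(2nh)\le1/2$.

We have $|w_p|>\alpha/2$ with probability $u$. By (2), the scales of $v_p$ and $z_p$ are at most $2\Delta$, so each exceeds $\alpha/2$ in absolute value with probability at most $u^3$. Since $nh(u+2u^3)\le\beta$, we may assume that all these samples are at most $\alpha/2$ in absolute value.

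**Coverage.** A skipped node has residual count $0$. At a tested node, $|w_p+\bar v_p|\le\alpha$, which gives both bounds.

**Relative error.** Step 1 and $n\le1/\delta$ give $\alpha\le\tau/2$. Write $c=c_p$ and $m=\sum_{q\in\mathcal S,\,q\succeq p}F_{X,\mathcal S}(q)$. Then $|\tilde f(p)-m|\le c\alpha$, and coverage gives $m\ge c(\tau-\alpha)$.

If $p\in\mathcal S$, then $f_X(p)=m$, so the relative error is at most $\alpha/(\tau-\alpha)\le2\alpha/\tau$.

If $p\notin\mathcal S$, then $f_X(p)=m+F$, where $F:=F_{X,\mathcal S}(p)\le\tau+\alpha$. The relative error is at most
$$\frac{F+c\alpha}{F+c(\tau-\alpha)}\le\frac{(\tau-\alpha)+(c+2)\alpha}{\tau+\alpha+c(\tau-\alpha)}\le\frac1{c+1}+\frac{2\alpha}\tau .$$
The first inequality holds because the ratio is nondecreasing in $F$. The second holds because the middle denominator is at least $(c+1)(\tau-\alpha)$ and also at least $(c+2)\tau/2$. $\square$

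## A Removing The Second Noise Sample

The proofs use the value of $\Delta$ only through (2), and they remain valid if $\bar v_p$ is replaced by $0$. So whenever $\varepsilon\le\ln(1/\delta)$, we may run **Algorithm 1** with $\Delta:=1/(2\eta)$ and without $v_p$. Each test then draws a single Laplace sample of scale $3\ln(1/\delta)/\varepsilon$, and both theorems hold with
$$\alpha=\frac{6\ln(1/\delta)}\varepsilon\,\ln\frac{2nh}\beta .$$
This removes the factor $\ln(\ln(1/\delta)/\varepsilon)$ from the bound of [2]. Cohen and Lyu [3] already showed, by target charging, that one Laplace sample per test suffices for the Threshold Monitor.
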